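\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\e}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

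\title{\bf Existence of Optimal Controls without Convexity for a Class of Stochastic Evolution Equations: a Hilbert--Schmidt Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a stochastic evolution equation, controlled in its drift and diffusion, has an ordinary (not relaxed) optimal control in the weak formulation. The control region is compact, the state constraints are in expectation, and no convexity is assumed. The generator and a reference noise are diagonal in a common basis. Relative to that noise, the coefficients are bounded and the covariance is uniformly nondegenerate. If the covariance stays within a bounded Hilbert--Schmidt distance of the identity, then the occupation measure of every relaxed control is produced exactly by an ordinary control, and feasible problems with a fixed initial state and lower semicontinuous data of quadratic growth have solutions. For finitely many control values, a Lipschitz drift and state independent covariances which commute with the generator and include the identity, this condition is also necessary. When it fails, an unconstrained problem with a smooth bounded cost has no optimal control on any probability space. Nonexistence is proved as well for heat, wave and Schr\"odinger equations driven by one Brownian motion which excites infinitely many modes and whose intensity is controlled.
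\end{abstract}

\section{Introduction}

Fix $T>0$, real separable Hilbert spaces $H$ and $V$, and a compact metric space $(U,d)$. Let $A$ be the generator of a contraction semigroup $\{S(t)\}_{t\ge0}$ on $H$, and let $G\in\cL(V;H)$. We study the controlled stochastic evolution equation (SEE)
\begin{equation}\label{sys}
\begin{cases}
dx(t)=\big(Ax(t)+Ga(t,x(t),u(t))\big)dt+Gb(t,x(t),u(t))\,dW(t)&\text{in }(0,T],\\
x(0)=\nu_0\in H.
\end{cases}
\end{equation}
A \emph{control} consists of a filtered probability space satisfying the usual conditions, a cylindrical Brownian motion $W$ on $V$, a progressively measurable $U$-valued process $u$, and a mild solution $x$ of \eqref{sys}. We say \emph{ordinary control} when we wish to distinguish it from a relaxed one. Its cost is
\begin{equation}\label{cost}
\cJ=\E\Big[\int_0^Tf(t,x(t),u(t))\,dt+h(x(T))\Big].
\end{equation}
It is admissible if it obeys the state constraint
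\begin{equation}\label{con1}
\E g^0(x(t))\le0\quad\text{for all }t\in[0,T]
\end{equation}
and, for a given set $\cK_a\subset H$, the end point constraints
\begin{equation}\label{con2}
\nu_0\in\cK_a,\qquad \E g^j(x(T))\le0,\quad j=1,\dots,n_0 .
\end{equation}

\noindent{\bf Problem (OP)} \emph{Minimize $\cJ$ over the admissible controls.}

\medskip

Frankowska and L\"u \cite{FL} obtained first and second order necessary conditions for problems of this type, with a nonconvex control region, a controlled diffusion and a general filtration. Their theorems start from an optimal control. Our purpose is to find out when there is one.

Compactness gives an optimal \emph{relaxed} control. The usual passage from it to an ordinary control requires Filippov's convexity condition on the drift, the covariance and the running cost. See \cite{EKNJ,HL} for finite dimensional systems, \cite{BS,GS} for SEEs, and \cite{BB} for the formulation by occupation measures. A two point control region with two different covariances never satisfies that condition.

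Nondegenerate noise can sometimes take the place of convexity. Without state constraints one minimizes a Hamiltonian. This was done in \cite{Davis} for drift control, in \cite{FT} for drift control of SEEs, and through the regularity theory of the Bellman equation for controlled diffusion in finite dimension \cite{FS,Krylov}. With constraints, the closest earlier work is that of Borkar and Ghosh \cite{BG} (see also \cite{ABG}), who use extreme occupation measures of finite dimensional diffusions with an uncontrolled diffusion matrix. Discrete time counterparts are in \cite{FP,PZ}. We know of no earlier result which decides, in infinite dimension, whether convexity can be dropped when the control enters the diffusion.

The answer depends on how far the control moves the covariance $c=bb^*$. Suppose that $A$ and $G$ are diagonal in a common basis and that $a$, $b$ and $b^{-1}$ are bounded; the precise conditions are {\bf(AS1)}--{\bf(AS3)} below. We prove the following.
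\begin{itemize}
\item If $c-I$ is bounded in Hilbert--Schmidt norm, then every relaxed control has the same occupation measure as some ordinary control (Theorem \ref{th-exact}). The coefficients need only be Borel in $(t,x)$. Consequently {\bf Problem (OP)} has a solution whenever it is feasible, provided that the initial state is fixed, or that $\cK_a$ is compact and the coefficients are continuous in $(x,u)$ (Theorem \ref{th-exist}).
\item Suppose that the drift is Lipschitz, and that two control values give state independent covariances whose difference has an infinite weighted Hilbert--Schmidt norm \eqref{weighted}. Then there is a smooth bounded cost with no optimal control, even without state constraints (Theorem \ref{th-non}). This applies to the heat equation with space-time white noise. The same theorem covers any contraction semigroup, if the control changes the intensity of a trace class noise which excites eigenmodes with arbitrarily large eigenvalues.
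\item Suppose that $U$ is finite, the drift is Lipschitz, and the covariances are state independent and include $I$. If they commute with $A$, or if $A$ is bounded, then the Hilbert--Schmidt condition is necessary and sufficient for existence for all data (Theorem \ref{th-iff}).
\end{itemize}

Several ideas are borrowed. The extreme point argument goes back to \cite{BG,Douglas,Lind}. Sliding paraboloids and computing the Jacobian of the contact map is the form of the Aleksandrov--Bakelman--Pucci method found in \cite{Cabre,Savin}, and in \cite{WZ} for weighted measures. We use it with Gaussian vertices, in place of the finite dimensional estimates of Krylov \cite{Krylov} and Lin \cite{Lin}. Hilbert--Schmidt norms of diffusion coefficients also control relative entropies in \cite{EMZ}. The nonexistence proof starts from the fact that a noise intensity can be read from the high frequencies of the state, which is familiar in statistics \cite{PT}.

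Section \ref{sec-pre} contains the assumptions and the facts we need on occupation measures. Existence is proved in Section \ref{sec-ex} and nonexistence in Section \ref{sec-non}. The two are combined in Section \ref{sec-iff}. Three technical proofs are given in the appendices.

\section{Preliminaries}\label{sec-pre}

\subsection{Notations and assumptions}

We write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $C$ for a constant whose value may vary.

\medskip
\noindent{\bf(AS1)} \emph{$V=H$, and $H$ has an orthonormal basis $\{e_k\}$ such that}
$$
Ae_k=-\lambda_ke_k,\quad Ge_k=g_ke_k,\quad\lambda_k\ge0,\quad g_k>0,\quad\sum_k\frac{g_k^2}{1+\lambda_k}<\infty .
$$

This allows trace class noise, as well as space-time white noise in one space dimension. For a finite or infinite sequence $\theta$, put $|\theta|_{\pm1}^2=\sum_k(1+\lambda_k)^{\pm1}\theta_k^2$. Let $H_{-1}\supset H$ be the space of sequences with $|\theta|_{-1}<\infty$. For $r>0$, the operator $S(r)G$ maps $H_{-1}$ into $H$, coordinate by coordinate. The orthogonal projection onto the span of $e_1,\dots,e_n$ is $P_n$.

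\medskip
\noindent{\bf(AS2)} \emph{The map $a:[0,T]\times H\times U\to H_{-1}$ is Borel, and $b:[0,T]\times H\times U\to\cL(H)$ is strongly Borel with invertible values. For some $M\ge1$,}
$$
|a|_{-1}\le M,\qquad\|b\|\le M,\qquad\|b^{-1}\|\le M .
$$
\emph{The coordinates $a_k$ and the entries $c_{jk}$ of $c=bb^*$ are continuous in $u$.}

\medskip
\noindent{\bf(AS3)} \emph{The functions $f,h,g^0,\dots,g^{n_0}$ are lower semicontinuous, and are bounded in absolute value by $C(1+|x|_H^2)$.}

\begin{lemma}\label{lm-apriori}
Let {\bf(AS1)} hold. Consider all mild solutions of
\begin{equation}\label{ito}
dx=(Ax+G\theta(t))\,dt+G\sigma(t)\,dW
\end{equation}
which start from a point of a fixed compact set, where $\theta,\sigma$ are progressively measurable and $|\theta|_{-1},\|\sigma\|\le M$. Uniformly over these solutions and over $t$,
$$
\E|x(t)|_H^4\le C,\qquad\lim_{n\to\infty}\E|x(t)-P_nx(t)|_H^2=0,\qquad\lim_{s\to t}\E|x(s)-x(t)|_H^2=0 .
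$$
In particular, the laws of the $x(t)$ form a tight family.
\end{lemma}

\begin{proof}
The norm of $(I-P_n)S(r)G:H_{-1}\to H$ is $\sup_{k>n}g_k(1+\lambda_k)^{1/2}e^{-\lambda_kr}$. It is at most $Cr^{-1/2}$, and it tends to zero for each $r>0$. Also,
$$
\int_0^T\|(I-P_n)S(r)G\|_\HS^2\,dr\le C\sum_{k>n}\frac{g_k^2}{1+\lambda_k}.
$$
The mild formula and the Burkholder inequality give the first two assertions. The third follows from the second, because $P_nx$ is a finite dimensional It\^o process whose coefficients are bounded in mean square.
\end{proof}

\subsection{Relaxed controls and occupation measures}

In this subsection {\bf(AS1)} and {\bf(AS2)} are in force.

\begin{definition}
A relaxed control consists of a filtered probability space, a cylindrical Brownian motion, a progressively measurable process $q_t$ of probability measures on $U$, and a mild solution $x$ of \eqref{ito} with
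$$
x(0)=\nu_0,\qquad\theta(t)=\int_Ua(t,x(t),u)\,q_t(du),\qquad\sigma(t)=\Big(\int_Uc(t,x(t),u)\,q_t(du)\Big)^{1/2}.
$$
Its occupation measure is $m(dt,dx,du)=dt\,\E[\delta_{x(t)}(dx)q_t(du)]$, and its cost is $\int f\,dm+\E h(x(T))$.
\end{definition}

An ordinary control becomes a relaxed one on taking $q_t=\delta_{u(t)}$ and replacing $W$ by $\int c^{-1/2}b\,dW$.

We use the coordinates $X_k(x)=\ip{x}{e_k}_H/g_k$. A function of $y\in\R^n$ is regarded as a function on $H$ through $y=(X_1,\dots,X_n)$. Let $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_n)$. Denote by $\cC_n$ the space of functions
$$
\varphi(t,y)=\Phi(t,e^{t\Lambda}y),\qquad\Phi\in C_b^{1,2}([0,T]\times\R^n).
$$
Let $\cD_n$ be the subspace for which $\Phi\in C_b^\infty$ and $\Phi(T,\cdot)=0$, and let $\cD=\bigcup_n\cD_n$. Put
$$
L^{\theta,c}\varphi=\partial_t\varphi+\ip{\theta-\Lambda y}{\nabla\varphi}+\tfrac12\tr(cD^2\varphi),\qquad
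\cA\varphi(t,x,u)=L^{a(t,x,u),c(t,x,u)}\varphi(t,x).
$$
Only the entries of $\theta$ and $c$ with indices at most $n$ appear. In the variable $e^{t\Lambda}y$ the term containing $\Lambda y$ cancels, so $L^{\theta,c}$ has bounded coefficients and $\cA\varphi$ is bounded.

Let $\cM(\nu_0)$ be the convex set of finite nonnegative Borel measures $m$ on $[0,T]\times H\times U$ such that
\begin{equation}\label{FP}
\int\cA\varphi\,dm=-\varphi(0,\nu_0),\qquad\forall\,\varphi\in\cD .
\end{equation}
It carries the topology of weak convergence. Test functions of $t$ alone show that the time marginal of $m$ is Lebesgue measure. We write
$$
m=\mu(dt,dx)\,q(t,x;du),\qquad\mu=dt\,\mu_t(dx),\qquad\overline F(t,x)=\int_UF(t,x,u)\,q(t,x;du).
$$
We call $m$ \emph{pure} if $q(t,x;\cdot)$ is a Dirac mass for $\mu$-a.e.\ $(t,x)$. By It\^o's formula, every occupation measure belongs to $\cM(\nu_0)$. The converse is a superposition principle, which we need with a parameter.

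\begin{lemma}\label{lm-super}
Let $\Pi$ be a probability measure on $[0,1]$ and $\{m^z\}_{z\in[0,1]}$ a Borel family in $\cM(\nu_0)$. Disintegrate $\Pi(dz)m^z(dt,dx,du)=\Pi(dz)\,dt\,\mu^z_t(dx)\,q(z,t,x;du)$. There exist a relaxed control and an $\cF_0$-measurable random variable $Z$ with law $\Pi$ such that $q_t=q(Z,t,x(t);\cdot)$ and the occupation measure is $\int m^z\Pi(dz)$. If every $m^z$ is pure, this is also the occupation measure of an ordinary control $u(t)=\alpha(Z,t,x(t))$ with $\alpha$ Borel.
\end{lemma}

The proof is in Appendix \ref{app-super}. Taking a constant family, we see that $\cM(\nu_0)$ is exactly the set of occupation measures of relaxed controls. From now on, $\mu_t$ denotes the law of $x(t)$. It is continuous in $t$ by Lemma \ref{lm-apriori}. Hence, for \emph{every} $t$, it is determined by $m$ and depends affinely on $m$.

We also recall the classical solvability of uniformly parabolic Bellman equations, due to Krylov. The next statement is \cite[Theorem IV.4.2]{FS}, applied in the variable $e^{t\Lambda}y$.

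\begin{lemma}\label{lm-bellman}
Let $\cK$ be a compact set of pairs $(\theta,c)$, where $\theta\in\R^n$ and $c$ is a positive definite matrix. Let $\ell(t,y,\theta,c)=\hat\ell(t,e^{t\Lambda}y,\theta,c)$, where $\hat\ell$ and its derivatives of order at most two in the first two arguments are bounded and continuous. Then there is $w\in\cC_n$ with
$$
\min_{(\theta,c)\in\cK}\big[L^{\theta,c}w(t,y)+\ell(t,y,\theta,c)\big]=0,\qquad w(T,\cdot)=0 .
$$
\end{lemma}

If $x$ solves \eqref{ito} and the $n$-dimensional part of $(\theta,\sigma\sigma^*)$ takes values in $\cK$, then It\^o's formula gives
\begin{equation}\label{verif}
\E w(t,x(t))\le\E\int_t^T\ell\big(s,x(s),\theta(s),\sigma\sigma^*(s)\big)\,ds .
\end{equation}

\section{Existence of optimal controls}\label{sec-ex}

In addition to {\bf(AS1)} and {\bf(AS2)}, we now impose:

\medskip
\noindent{\bf(AS4)} \emph{$\|c(t,x,u)-I\|_\HS\le M$ for all $(t,x,u)$.}

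\medskip
The $n$-dimensional parts of $(a,c)$, and of their averages, then belong to the compact convex set
$$
\cK_n=\big\{(\theta,c)\ \big|\ |\theta|_{-1}\le M,\ c=c^*\ge M^{-2}I,\ \|c-I\|_\HS\le M\big\}.
$$
For $w\in\cC_n$, put $Nw=|\nabla w|_1+\|D^2w\|_\HS$. For any $m\in\cM(\nu_0)$,
\begin{equation}\label{osc}
|\cA w-\overline{\cA w}|\le2M\,Nw .
\end{equation}

Our first lemma estimates $Nw$ at the points where $w$ is touched from below by paraboloids. Fix $n$, and let $y_0\in\R^n$ consist of the first $n$ coordinates of $\nu_0$. Take $\e\in[0,1]$ and $t_0\in[0,T)$ with $t_0+\e>0$. For $t\in[t_0,T]$ and $\zeta\in\R^n$, set
$$
\kappa(t)=(t+\e)^{-3/4},\qquad Q(t)=\int_0^{t+\e}e^{-2s\Lambda}ds,\qquad z(t,\zeta)=e^{-t\Lambda}y_0+Q(t)^{1/2}\zeta .
$$
Write $\mathbf E$ for integration in $\zeta$ against the standard Gaussian measure, and $\gamma_t^{n,\e}$ for the resulting law of $z(t,\zeta)$. Given $w\in\cC_n$, define
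\begin{equation}\label{inf}
v(t,\zeta)=\min_{y\in\R^n}\Big\{w(t,y)+\frac{\kappa(t)}2|z(t,\zeta)-y|^2\Big\}.
\end{equation}

\begin{lemma}\label{lm-contact}
The function $v$ is bounded and locally Lipschitz, and $\partial_tv$ grows at most linearly in $\zeta$. For a.e.\ $(t,\zeta)$, the minimum in \eqref{inf} is attained at a single point $y=y(t,\zeta)$. There is a measurable function $J(t,\zeta)>0$ such that, for a.e.\ $t$ and every Borel $F\ge0$,
\begin{equation}\label{jac}
\mathbf E\big[F(y)/J\big]\le\int F\,d\gamma_t^{n,\e},
\end{equation}
and, for a.e.\ $(t,\zeta)$ and all $(\theta,c)\in\cK_n$,
\begin{equation}\label{contact}
2\partial_tv+\kappa\log J+\delta_0\,Nw(t,y)\le2L^{\theta,c}w(t,y)+C_0\kappa .
\end{equation}
The constants $\delta_0,C_0>0$ depend only on $M$ and $T$.
\end{lemma}

\begin{proof}
{\bf Step 1.} At any minimizer $y$,
$$
\xi:=z-y=\kappa^{-1}\nabla w(t,y),\qquad\Sigma:=I+\kappa^{-1}D^2w(t,y)\ge0 .
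$$
Thus $\xi$ is bounded, and $v$ is locally Lipschitz. Clearly $\inf w\le v\le\sup w$. At a point where $v$ is differentiable, its derivatives are those of the expression in braces with $y$ frozen. In particular $\nabla_\zeta v=\kappa Q^{1/2}\xi$, so $y$ is unique and measurable. Put $z'=z-e^{-t\Lambda}y_0$. Since $\dot Q=I-2\Lambda Q$, we have $\partial_tz=-\Lambda z+\frac12Q^{-1}z'$. Therefore
\begin{equation}\label{dtv}
\frac2\kappa\partial_tv=\frac2\kappa\partial_tw(t,y)-2\ip{\Lambda z}{\xi}+\ip{Q^{-1}z'}{\xi}-\frac{3|\xi|^2}{4(t+\e)} .
\end{equation}
This also gives the growth of $\partial_tv$.

For fixed $t$, the $C^1$ map $y\mapsto y+\kappa^{-1}\nabla w(t,y)$ sends the minimizer to $z$ and has derivative $\Sigma$ there. By Sard's theorem, $\det\Sigma>0$ for a.e.\ $\zeta$. Let $p_t$ be the density of $\gamma_t^{n,\e}$, and put $J=\det\Sigma\cdot p_t(z)/p_t(y)$. By the area formula,
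$$
\mathbf E\big[F(y)/J\big]=\int_{\R^n}\frac{F(y)p_t(y)}{\det\Sigma}\,dz\le\int_{\R^n}F(y)p_t(y)\,dy ,
$$
which is \eqref{jac}. Moreover,
\begin{equation}\label{logJ}
\log J=\log\det\Sigma-\ip{Q^{-1}z'}{\xi}+\tfrac12\ip{Q^{-1}\xi}{\xi}.
\end{equation}

{\bf Step 2.} The terms containing $z'$ cancel when \eqref{dtv} and \eqref{logJ} are added. We obtain
$$
\frac2\kappa\partial_tv+\log J-\frac2\kappa L^{\theta,c}w(t,y)=I_1+I_2,
$$
where
$$
I_1=-2\ip{\Lambda\xi}{\xi}+\tfrac12\ip{Q^{-1}\xi}{\xi}-\frac{3|\xi|^2}{4(t+\e)}-2\ip{\theta}{\xi},\qquad
I_2=\log\det\Sigma-\tr\big(c(\Sigma-I)\big).
$$
The inequality $s/(1-e^{-s})\le s+1$ gives $Q^{-1}\le2\Lambda+(t+\e)^{-1}I$. Hence
$$
I_1\le-\ip{\Lambda\xi}{\xi}-\frac{|\xi|^2}{4(T+1)}+2M|\xi|_1\le C(M,T)-|\xi|_1 .
$$

For a positive definite matrix $B$, let $\Delta(B)=\tr(B-I)-\log\det B$. Then
$$
I_2=\Delta(c)-\Delta(B),\qquad B=c^{1/2}\Sigma c^{1/2}.
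$$
We use the inequalities $(\sqrt s-1)^2\le s-1-\log s\le(s-1)^2/s$ for $s>0$. The second gives $\Delta(c)\le M^4$. The first gives
$$
\|B-I\|_\HS\le\|B^{1/2}-I\|_\HS^2+2\|B^{1/2}-I\|_\HS\le2\Delta(B)+1 .
$$
Since $\Sigma-I=c^{-1/2}(B-c)c^{-1/2}$, it follows that $\|\Sigma-I\|_\HS\le M^2(2\Delta(B)+1+M)$. Thus $I_2\le C(M)-\|\Sigma-I\|_\HS/(2M^2)$. Multiplying by $\kappa$, we get \eqref{contact} with $\delta_0=1/(2M^2)$.
\end{proof}

Let $\gamma_t$ be the law of $S(t)\nu_0+\int_0^tS(t-s)G\,dW(s)$, and let $\Gamma=dt\,\gamma_t(dx)$. Under $\gamma_t$ the coordinates are independent, and the first $n$ have law $\gamma_t^{n,0}$. Lemma \ref{lm-contact} yields the following auxiliary estimate of Krylov type.

\begin{lemma}\label{lm-ac}
Let {\bf(AS1)}, {\bf(AS2)} and {\bf(AS4)} hold. For each $\eta>0$ there is $\delta>0$ such that $\mu(E)\le\eta$ whenever $m\in\cM(\nu_0)$ and $\Gamma(E)\le\delta$. In particular, $\mu\ll\Gamma$.
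\end{lemma}

\begin{proof}
Let $F\in C_c^\infty([0,T]\times\R^n)$, $t_0=0$ and $\e>0$. Take $w$ from Lemma \ref{lm-bellman} with $\cK=\cK_n$ and $\ell=-\kappa F/2$. By \eqref{verif}, $\int\kappa F\,d\mu\le-2w(0,y_0)$. Apply \eqref{contact} with a pair which attains the minimum in the Bellman equation at $(t,y)$. This gives
$$
2\partial_tv\le\kappa\big(C_0+F(t,y)-\log J\big)\le\kappa\big(C_0+e^{F(t,y)}/J-1\big).
$$
We have $v(T,\cdot)=0$ and $2\mathbf Ev(0,\zeta)\le2w(0,y_0)+n\e^{1/4}$. Integrating and using \eqref{jac}, we find
$$
\int\kappa F\,d\mu\le n\e^{1/4}+\int_0^T\kappa(t)\Big(C_0+\int(e^F-1)\,d\gamma_t^{n,\e}\Big)dt .
$$
Letting $\e\to0$, we obtain
$$
\int t^{-3/4}F\,d\mu\le4C_0T^{1/4}+\int t^{-3/4}(e^F-1)\,d\Gamma .
$$
No constant here depends on $n$. Every bounded Borel function on $[0,T]\times H$ is a $(\mu+\Gamma)$-a.e.\ limit of a uniformly bounded sequence of such $F$, so the inequality extends to it. Take $F=s\mathbf 1_E$, and choose first $s$ large and then $\delta$ small.
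\end{proof}

\begin{lemma}\label{lm-compact}
Let {\bf(AS1)} and {\bf(AS2)} hold, together with one of the following:
\begin{itemize}
\item[\rm(a)] $\cK_a$ is a single point and {\bf(AS4)} holds;
\item[\rm(b)] $\cK_a$ is compact, and all $a_k$ and $c_{jk}$ are continuous in $(x,u)$.
\end{itemize}
Then $\{(\nu_0,m)\mid\nu_0\in\cK_a,\ m\in\cM(\nu_0)\}$ is compact. Under {\bf(AS3)}, the cost and the constraint functionals are lower semicontinuous on this set.
\end{lemma}

The proof is in Appendix \ref{app-compact}.

We come to the main step. For $m\in\cM(\nu_0)$, put
$$
\cZ(m)=\Big\{p\in L^\infty(m)\ \Big|\ \int p\,\cA\varphi\,dm=0,\ \forall\,\varphi\in\cD\Big\}.
$$
If $p\in\cZ(m)$ and $|p|\le1$, then both $(1+p)m$ and $(1-p)m$ belong to $\cM(\nu_0)$.

\begin{proposition}\label{pr-key}
Let {\bf(AS1)}, {\bf(AS2)} and {\bf(AS4)} hold. If $m\in\cM(\nu_0)$ is not pure, then $\cZ(m)$ is infinite dimensional.
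\end{proposition}

\begin{proof}
{\bf Step 1.} As $m$ is not pure, there is $\phi\in C(U)$ with $\phi-\overline\phi\ne0$ in $L^1(m)$. Multiplying this function by indicators of disjoint time intervals, we see that $\{F\in L^1(m)\mid\overline F=0\}$ is infinite dimensional. The space $\cZ(m)$ is the dual of the quotient of $L^1(m)$ by the closure of $\cA\cD$. It is therefore enough to prove that
\begin{equation}\label{claim}
\varphi_j\in\cD,\quad\cA\varphi_j\to F\ \text{in }L^1(m),\quad\overline F=0\quad\Longrightarrow\quad F=0 .
\end{equation}
Suppose that $F\ne0$. By Lemma \ref{lm-ac}, there are $t_0>0$ and a Borel set $E\subset[t_0,T]\times H$ such that $\Gamma(E)>0$ and both $d\mu/d\Gamma$ and $\overline{|F|}$ are positive on $E$. On $E$, convergence in $\mu$-measure implies convergence in $\Gamma$-measure. Since $\cA\varphi_j-\overline{\cA\varphi_j}\to F$ in $L^1(m)$, the bound \eqref{osc} shows that
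\begin{equation}\label{large}
\Gamma\big(E\cap\{N\varphi_j\le\eta_j\}\big)\to0\quad\text{for every sequence }\eta_j\to0 .
\end{equation}

{\bf Step 2.} We construct a segment of small nonnegative supersolutions. Let $\varphi_j\in\cD_{n_j}$, and put $\e_j=j^{-1}+\int|\overline{\cA\varphi_j}|\,d\mu$. Then $\e_j\to0$. Let $\psi_j$ be given by Lemma \ref{lm-bellman} with
$$
\cK=\cK_{n_j},\qquad\ell=\big((L^{\theta,c}\varphi_j)^2+\e_j^2\big)^{1/2}.
$$
Apply \eqref{verif} to the relaxed control with $q_t=q(t,x(t);\cdot)$ from Lemma \ref{lm-super}. We get $\int\psi_j(t,\cdot)\,d\mu_t\le(1+T)\e_j$ for every $t$. Define
$$
w_{j,s}=\e_j^{-1/2}(\psi_j+s\varphi_j),\qquad s\in[-1,1].
$$
At each point, a minimizing pair in the equation for $\psi_j$ satisfies
\begin{equation}\label{super}
L^{\theta,c}w_{j,s}\le-\e_j^{-1/2}\big(\ell-|L^{\theta,c}\varphi_j|\big)\le-\delta_j
\end{equation}
for a constant $\delta_j>0$, because $L^{\theta,c}\varphi_j$ is bounded.

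It follows that $w_{j,s}\ge0$. Otherwise, for small $\eta>0$, the function $w_{j,s}+\eta(1+|e^{t\Lambda}y|^2)^{1/2}$ would attain a negative minimum at a time $t<T$. There, every $L^{\theta,c}$ applied to it is nonnegative. This contradicts \eqref{super} when $\eta$ is small enough. Hence
\begin{equation}\label{small}
0\le w_{j,s}\le w_{j,s}+w_{j,-s}=2\e_j^{-1/2}\psi_j\to0\quad\text{in }L^1(\mu).
\end{equation}

{\bf Step 3.} We show that there is $R>1$, independent of $s$, such that for each $s$ and all large $j$,
\begin{equation}\label{prop}
\Gamma(B_{j,s})\ge\frac{\Gamma(E)}{2R},\qquad\text{where }B_{j,s}=E\cap\{Nw_{j,s}\le R\}.
\end{equation}
In this step $\Gamma$ is restricted to $[t_0,T]\times H$. Apply Lemma \ref{lm-contact} to $w=w_{j,s}$, with $n=n_j$ and $\e=0$. We regard $v$, $y$ and $J$ as functions of $(t,x)$ by identifying $z(t,\zeta)$ with the first $n$ coordinates of $x$. Let $\cY(t,x)=(t,x')$, where $x'$ is obtained from $x$ by replacing those coordinates with $y$. Since $\gamma_t$ is a product measure, \eqref{jac} implies
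\begin{equation}\label{push}
\Gamma\big(\{J\le R\}\cap\cY^{-1}(B)\big)\le R\,\Gamma(B)\quad\text{for every Borel set }B .
\end{equation}
Because $w\ge0$, we have $\frac\kappa2|z-y|^2\le v\le w(t,x)$. Also $|x'-x|_H\le\|G\|\,|z-y|$. By \eqref{small},
\begin{equation}\label{near}
v\to0\quad\text{and}\quad|x'-x|_H\to0\qquad\text{in $\Gamma$-measure on $E$, as }j\to\infty .
\end{equation}

Use in \eqref{contact} a pair for which \eqref{super} holds at $(t,y)$, and multiply by $e^{-v}\le1$. Since $\log^-J\le1/J$,
$$
e^{-v}\big(\kappa\log^+J+\delta_0\,Nw\circ\cY\big)\le2\partial_t(e^{-v})+C_0\kappa+\kappa/J ,
$$
where the time derivative is taken at fixed $\zeta$. By \eqref{jac}, the integral of the right side in $(t,\zeta)$ is at most $2+4(C_0+1)T^{1/4}$. By Chebyshev's inequality we can fix $R>1$, independent of $j$ and $s$, so that
$$
\Gamma\big(\{v\le1\}\cap\{\max(J,Nw\circ\cY)>R\}\big)\le\Gamma(E)/4 .
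$$
Let $D=E\cap\{J\le R,\ Nw\circ\cY\le R\}$. By \eqref{near}, $\liminf_j\Gamma(D)\ge\frac34\Gamma(E)$.

For any bounded Lipschitz function $\chi$, the bound \eqref{push} gives
$$
\Gamma\big(D\setminus\cY^{-1}(E)\big)=\int_D|\mathbf 1_E\circ\cY-\mathbf 1_E|\,d\Gamma\le(1+R)\int|\chi-\mathbf 1_E|\,d\Gamma+\int_E|\chi\circ\cY-\chi|\,d\Gamma .
$$
The last term tends to zero by \eqref{near}, and the preceding one is as small as we please. Thus $\Gamma(D\cap\cY^{-1}(E))\ge\frac12\Gamma(E)$ for large $j$. The map $\cY$ sends this set into $B_{j,s}$, and \eqref{prop} follows from \eqref{push}.

{\bf Step 4.} Choose finitely many distinct values of $s$, more than $2R$ in number. For two of them, $s$ and $s'$, we have
$$
N\varphi_j\le\frac{2R\,\e_j^{1/2}}{|s-s'|}\quad\text{on }B_{j,s}\cap B_{j,s'} .
$$
By \eqref{large}, the measures of these intersections tend to zero. Then \eqref{prop} shows that the union of the chosen sets $B_{j,s}$ has measure greater than $\Gamma(E)$ for large $j$. But they all lie in $E$. This contradiction proves \eqref{claim}.
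\end{proof}

\begin{theorem}\label{th-exact}
Let {\bf(AS1)}, {\bf(AS2)} and {\bf(AS4)} hold. For every relaxed control there is an ordinary control with the same initial state, the same occupation measure, and the same law of $x(t)$ for every $t\in[0,T]$. It can be taken of the form
\begin{equation}\label{form}
u(t)=\alpha(Z,t,x(t)),
\end{equation}
where $\alpha$ is Borel and $Z$ is an $\cF_0$-measurable random variable with values in $[0,1]$.
\end{theorem}

\begin{proof}
By Lemma \ref{lm-compact}(a), $\cM(\nu_0)$ is compact, convex and metrizable. By Choquet's theorem, the given occupation measure is the barycenter of a probability measure on the extreme points of $\cM(\nu_0)$. At an extreme point $m$ we have $\cZ(m)=\{0\}$, so $m$ is pure by Proposition \ref{pr-key}. The extreme points form a Borel set. Identify it with a Borel subset of $[0,1]$ and apply Lemma \ref{lm-super}.
\end{proof}

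\begin{theorem}\label{th-exist}
Let {\bf(AS1)}--{\bf(AS4)} hold. Suppose that either $\cK_a$ is a single point, or $\cK_a$ is compact and all $a_k$ and $c_{jk}$ are continuous in $(x,u)$. If some relaxed control satisfies \eqref{con1} and \eqref{con2}, then {\bf Problem (OP)} has an optimal control of the form \eqref{form}, and its cost equals the minimum over admissible relaxed controls. If the constraint \eqref{con1} is absent, there is an optimal control of the form $u(t)=\alpha(t,x(t))$.
\end{theorem}

\begin{proof}
By Lemma \ref{lm-compact}, the relaxed problem has a minimizer $(\bar\nu_0,\bar m)$. The cost and the constraints depend only on this pair. Hence Theorem \ref{th-exact} gives the first assertion.

Suppose that \eqref{con1} is absent. The admissible minimizers in $\cM(\bar\nu_0)$ form a nonempty compact convex set. Let $m$ be one of its extreme points. The cost and the $n_0$ constraint functionals are finite and affine. Their increments from $m$ to $(1+p)m$ are therefore the restrictions to the unit ball of $n_0+1$ linear functionals of $p\in\cZ(m)$. If $m$ were not pure, Proposition \ref{pr-key} would give a nonzero $p$, with $|p|\le1$, on which they all vanish. Then $(1\pm p)m$ would be admissible minimizers, contrary to the choice of $m$. So $m$ is pure, and we apply Lemma \ref{lm-super} with $\Pi$ a Dirac mass.
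\end{proof}

\begin{remark}\rm
The control in Theorem \ref{th-exist} is in particular optimal among the controls on its own filtered space. When the data also meet the hypotheses of \cite{FL}, it is thus an optimal control in the sense of that paper. One cannot insist on the filtration of $W$. For instance, take $dx=u\,dW$ in $\R$, $x(0)=0$, $U=\{-1,1\}$ and $f=\min\{1,(ux)^-\}$. The minimal cost is zero, and it forces $x$ to solve Tanaka's equation, which has no strong solution.
\end{remark}

\section{Nonexistence of optimal controls}\label{sec-non}

Fix $\nu_0\in H$ and two points $u_-,u_+\in U$. We assume the following.

\medskip
\noindent{\bf(AS5)} \emph{The operators $b_\pm=b(t,x,u_\pm)$ do not depend on $(t,x)$. With $K=b_+b_+^*-b_-b_-^*$, one of the following holds.}
\begin{itemize}
\item[(a)] \emph{{\bf(AS1)} and {\bf(AS2)} hold, the maps $a(t,\cdot,u_\pm):H\to H_{-1}$ are Lipschitz uniformly in $t$, and}
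\begin{equation}\label{weighted}
\sum_{j,k}\omega_{jk}^2K_{jk}^2=\infty,\qquad\text{\it where }\ \omega_{jk}=\frac{\sqrt{(1+\lambda_j)(1+\lambda_k)}}{1+\lambda_j+\lambda_k}.
\end{equation}
\item[(b)] \emph{$\{S(t)\}$ is any contraction semigroup and $G$ is Hilbert--Schmidt. The maps $a$ and $b$ are bounded and (strongly) Borel, with values in $V$ and $\cL(V)$, and $a(t,\cdot,u_\pm)$ is Lipschitz uniformly in $t$. The operator $K$ is a nonzero multiple of the identity. In the complexification of $H$, the operator $A^*$ has eigenvectors outside $\ker G^*$ whose eigenvalues form an unbounded set.}
\end{itemize}

Let $\cU_2$ be the class of ordinary controls which start from $\nu_0$ and take values in $\{u_-,u_+\}$. For such a control, put $\rho(t)=\pm1$ when $u(t)=u_\pm$. Convolutions are taken over $[0,t]$. Uniformly over $\cU_2$ and over $t$,
\begin{equation}\label{equi}
\E|x(t)|_H^2\le C,\qquad\lim_{s\to t}\E|x(s)-x(t)|_H^2=0 .
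\end{equation}
In case (a) this is Lemma \ref{lm-apriori}. In case (b) it follows from the mild formula, since $\|(S(r)-I)G\|_\HS\to0$ as $r\to0$.

The next lemma says that the present state reveals an average of the past control.

\begin{lemma}\label{lm-stat}
Let {\bf(AS5)} hold. There are functions $\Psi_n:[0,T]\times H\to\R$, uniformly continuous on bounded sets, and finitely supported probability measures $\pi_n$ on $[0,\infty)$, such that
\begin{equation}\label{stat}
\lim_{n\to\infty}\sup_{\cU_2}\E\int_0^T\big|\Psi_n(t,x(t))-(\Theta_n*\rho)(t)\big|\,dt=0,\qquad\Theta_n(r)=\int(1+l)e^{-lr}\pi_n(dl).
\end{equation}
Moreover, either {\rm(I)} the supports of the $\pi_n$ lie in one bounded interval, or {\rm(II)} their minima tend to infinity.
\end{lemma}

The proof is in Appendix \ref{app-stat}. We use these functions to prescribe a switching rule which no ordinary control can follow.

\begin{proposition}\label{pr-rule}
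Let {\bf(AS5)} hold. There are disjoint open sets $O_-,O_+\subset(0,T)\times H$ such that no control in $\cU_2$ satisfies, for both signs,
\begin{equation}\label{rule}
\rho(t)=\pm1\quad\text{for a.e. }(t,\omega)\text{ with }(t,x(t))\in O_\pm .
\end{equation}
\end{proposition}

\begin{proof}
Along a control, functions on $[0,T]\times H$ are evaluated at $(t,x(t))$. We treat the two alternatives of Lemma \ref{lm-stat} separately.

\smallskip
{\bf Case 1}: (I) holds. Along a subsequence, $\Theta_n\to\Theta$ in $C^1([0,T])$, and $\Theta(0)\ge1$. Choose $\tau\in(0,T]$ with $\int_0^\tau|\Theta'|\le\Theta(0)/2$, and let $z=\Theta*\rho$. After passing to a further subsequence, the set $\{|\Psi_n-z|>2^{-n}\}$ has $dt\times d\mathbb P$-measure at most $2^{-n-3}\tau$, for every $n\ge1$ and every control in $\cU_2$. Put
$$
\Psi=\Psi_1+\sum_{n\ge1}\max\big\{-2^{1-n},\min\{2^{1-n},\Psi_{n+1}-\Psi_n\}\big\}.
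$$
This function is continuous. Along each control, $\Psi=z$ outside a set of measure at most $\tau/8$. Let $O_\pm=\{0<t<\tau,\ \pm\Psi<0\}$.

On $(0,\tau)$ we have $\dot z=\Theta(0)\rho+\Theta'*\rho$, and so $\frac12\Theta(0)\le\rho\dot z\le\frac32\Theta(0)$. In particular $z\ne0$ a.e., because $\dot z=0$ a.e.\ on $\{z=0\}$. If \eqref{rule} holds, then $\rho=-\sgn z$ outside the exceptional set. Hence
$$
\E|z(\tau)|=\E\int_0^\tau\dot z\,\sgn z\,dt\le\Theta(0)\tau\Big(-\frac78\cdot\frac12+\frac18\cdot\frac32\Big)<0,
$$
which is impossible.

\smallskip
{\bf Case 2}: (II) holds. The $\Theta_n$ now form an approximate identity, and we may assume that $\int_0^T\Theta_n\le2$. For a process $Y$, write $[Y]=T^{-1}\E\int_0^T|Y(t)|\,dt$. Then $[\Theta_n*Y]\le2[Y]$. For each fixed control in $\cU_2$, \eqref{stat} gives
\begin{equation}\label{detect}
[\Psi_n-\rho]\to0 .
\end{equation}
Thus $|\Psi_n|$ is eventually close to $1$. At the first index where $|\Psi_n|$ is large, our rule will demand an oscillation so fast that $\Psi_n$ has to be small.

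\smallskip
{\bf Step 1}: construction. Let $\e_n=2^{-n-6}$ and $d_0=1$. Suppose that $d_{n-1}:[0,T]\times H\to[0,1]$ has been defined and is uniformly continuous on bounded sets. By \eqref{equi}, any function with this continuity property gives processes which are continuous in probability, uniformly in $t$ and over $\cU_2$. We make three choices in turn. Each inequality will hold for all controls in $\cU_2$.

First, take a sufficiently late member of the sequence in Lemma \ref{lm-stat}, and rename it $(\Psi_n,\Theta_n)$, so that
\begin{equation}\label{ch1}
[\Psi_n-\Theta_n*\rho]\le\e_n,\qquad\big[d_{n-1}(\Theta_n*\rho)-\Theta_n*(d_{n-1}\rho)\big]\le\e_n .
\end{equation}
The second bound can be achieved because the process inside it is bounded in absolute value by $\int_0^t\Theta_n(t-s)|d_{n-1}(t)-d_{n-1}(s)|\,ds$.

Next, choose $\delta_n>0$ and $M_n\in(2\pi/T)\mathbb N$ so that
\begin{equation}\label{ch2}
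\big[\mathbf 1_{\{|\beta_n|<\delta_n\}}\big]\le\e_n,\qquad\text{where }\beta_n=|\Psi_n|-\tfrac12+\tfrac14\sin(M_nt).
\end{equation}
To do this, take $\delta_n$ so small that, for every real $s$, the inequality $|s+\frac14\sin t|<2\delta_n$ holds on at most a fraction $\e_n/2$ of a period. Then take $M_n$ so large that $\Psi_n$ is within $\delta_n$ of its value at the start of the current period, outside a set of measure at most $T\e_n/2$. Define
$$
d_n=d_{n-1}\min\{1,\beta_n^-/\delta_n\},\qquad p_n=d_{n-1}\min\{1,\beta_n^+/\delta_n\}.
$$
These functions are uniformly continuous on bounded sets. By \eqref{ch2},
\begin{equation}\label{split}
[d_{n-1}-d_n-p_n]\le\e_n .
\end{equation}

Finally, choose $N_n\in(2\pi/T)\mathbb N$ so large that $r_n(t)=\sgn\sin(N_nt)$ satisfies
\begin{equation}\label{ch3}
[\Theta_k*(p_nr_n)]\le\e_n,\qquad k=1,\dots,n .
\end{equation}
This is possible for the following reason. Freezing $p_n$ at the start of each period of $r_n$ causes an error which tends to zero uniformly as $N_n\to\infty$. After the freezing, the primitive of $p_nr_n$ is bounded by $\pi/N_n$, and we integrate by parts against the smooth kernels $\Theta_1,\dots,\Theta_n$.

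The sets $F_n=\{0<t<T,\ \beta_1<0,\dots,\beta_{n-1}<0,\ \beta_n>0\}$ are open and pairwise disjoint. Put
$$
O_\pm=\bigcup_{n\ge1}\big(F_n\cap\{\pm\sin(N_nt)>0\}\big).
$$

{\bf Step 2}: contradiction. Suppose that a control in $\cU_2$ satisfies \eqref{rule}. For $0<t<T$, the function $p_n$ vanishes outside $F_n$. Hence $p_n\rho=p_nr_n$ a.e. Also, $d_n=0$ where $|\Psi_n|\ge\frac34$, so \eqref{detect} gives $[d_n]\to0$. Summing \eqref{split}, we find
\begin{equation}\label{sum}
\Big[d_{n-1}-\sum_{k\ge n}p_k\Big]\le\sum_{k\ge n}\e_k=2\e_n .
\end{equation}
By \eqref{ch3} and \eqref{sum},
$$
[\Theta_n*(d_{n-1}\rho)]\le\sum_{k\ge n}[\Theta_n*(p_kr_k)]+4\e_n\le6\e_n .
$$
Together with \eqref{ch1}, this gives $[d_{n-1}\Psi_n]\le8\e_n$. Where $p_n>0$, we have $|\Psi_n|>\frac14$. Hence $[p_n]\le4[d_{n-1}\Psi_n]\le32\e_n$. Now \eqref{sum} with $n=1$ yields
$$
1=[d_0]\le33\sum_{n\ge1}\e_n=\frac{33}{64},
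$$
a contradiction.
\end{proof}

\begin{theorem}\label{th-non}
Let {\bf(AS5)} hold and $\nu_0\in H$. There are nonnegative $C^\infty$ functions $\chi_\pm$ on $[0,T]\times H$, bounded together with each of their Fr\'echet derivatives, with the following property. For $h=0$ and
\begin{equation}\label{badcost}
f(t,x,u)=\chi_-(t,x)\,d(u,u_-)^2+\chi_+(t,x)\,d(u,u_+)^2+d(u,u_-)^2d(u,u_+)^2,
\end{equation}
the infimum of $\cJ$ over the controls starting from $\nu_0$ is zero, and no control attains it.
\end{theorem}

\begin{proof}
Let $O_\pm$ be as in Proposition \ref{pr-rule}. Write each as a countable union of open balls of the Hilbert space $\R\times H$. For every ball, take a smooth radial function which is positive on the ball and zero elsewhere. Summing these functions with sufficiently small positive coefficients, we get $\chi_\pm$ with the stated regularity and with $\{\chi_\pm>0\}=O_\pm$.

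A control with zero cost takes values in $\{u_-,u_+\}$ a.e.\ and satisfies \eqref{rule}. By Proposition \ref{pr-rule} there is no such control.

Now let $t_i=iT/k$. On $[t_i,t_{i+1})$, use $u_+$ if $\chi_-(t_i,x(t_i))=0$, and $u_-$ otherwise. The Lipschitz assumption gives a mild solution on each interval by the contraction principle; in case (a) we use that $S(r)G:H_{-1}\to H$ has norm at most $Cr^{-1/2}$. Since $\chi_-\chi_+=0$, the running cost vanishes at every $t_i$. It is Lipschitz in $(t,x)$. By \eqref{equi}, the cost tends to zero as $k\to\infty$.
\end{proof}

\begin{remark}\rm
The minimizing sequence just constructed is adapted to $W$. So the conclusion also holds on every fixed filtered space, which is the formulation of \cite{FL}.
\end{remark}

\begin{remark}\rm
Alternative (b) includes $dx=Ax\,dt+u\,g\,dW$ with a real Brownian motion $W$ and $U=\{1,2\}$. Here $A$ may generate the Dirichlet heat, wave or Schr\"odinger semigroup on a bounded domain, and $g\in H$ is any vector with infinitely many nonzero eigenfunction coefficients.
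\end{remark}

\section{A necessary and sufficient condition}\label{sec-iff}

\begin{theorem}\label{th-iff}
Let {\bf(AS1)} and {\bf(AS2)} hold, let $U$ be finite, and let $\cK_a=\{\nu_0\}$. Suppose that $a$ is Lipschitz from $H$ to $H_{-1}$ uniformly in $(t,u)$, that $b$ depends only on $u$, and that $c(u_-)=I$ for some $u_-\in U$. Suppose also that either $A$ is bounded, or every $c(u)$ commutes with $\{S(t)\}$. Then the following are equivalent.
\begin{itemize}
\item[\rm(i)] The operator $c(u)-I$ is Hilbert--Schmidt for every $u\in U$.
\item[\rm(ii)] Every relaxed control starting from $\nu_0$ has the same occupation measure as some ordinary control.
\item[\rm(iii)] For all data satisfying {\bf(AS3)}, {\bf Problem (OP)} has an optimal control as soon as it has an admissible one.
\item[\rm(iv)] The problem without state constraints, and with $h=0$, has an optimal control for every running cost which is $C^\infty$ in $(t,x)$ and is bounded together with each of its derivatives.
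\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{th-exact}, (i) implies (ii). Lemma \ref{lm-compact}(b) does not use {\bf(AS4)} and gives a relaxed minimizer, so (ii) implies (iii). Constant controls exist, so (iii) implies (iv).

Suppose that $K=c(u_+)-I$ is not Hilbert--Schmidt for some $u_+\in U$. If $A$ is bounded, the weights $\omega_{jk}$ are bounded away from zero. If $K$ commutes with the semigroup, then $K_{jk}\ne0$ forces $\lambda_j=\lambda_k$, and hence $\omega_{jk}\ge\frac12$. In both cases \eqref{weighted} holds. By Theorem \ref{th-non}, (iv) fails.
\end{proof}

\begin{remark}\rm
Consider the Dirichlet heat equation on $(0,1)$ with space-time white noise. Then $G=I$ and $\lambda_k=\pi^2k^2$. Let $a=0$ and $U=\{0,1\}$.

If $c(u)=I+u(-A)^{-s}$ with $s\ge0$, then (ii)--(iv) hold exactly when $s>\frac14$.

If $b(u)$ is multiplication by $1+u\phi$, where $\phi\ge0$ is bounded and not a.e.\ zero, then $K_{kk}\to\int_0^1(2\phi+\phi^2)>0$. So Theorem \ref{th-non} applies, however small $\phi$ and its support may be.
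\end{remark}

\begin{remark}\rm
Suppose that $a=0$ and $c(u_-)=I$. Let $Q_\pm$ be the covariances of $x(T)$ under the constant controls $u_\pm$. The entries of $Q_-^{-1/2}Q_+Q_-^{-1/2}-I$ are comparable to $\omega_{jk}K_{jk}$. By the Feldman--H\'ajek theorem \cite[Chapter 2]{DZ}, condition \eqref{weighted} says that the two laws of $x(T)$ are mutually singular.

For unbounded $A$, an operator which couples very different frequencies can satisfy neither the Hilbert--Schmidt condition nor \eqref{weighted}. Our results do not decide that case.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lm-super}}\label{app-super}

We use the following finite dimensional result \cite[Remark 2.3 and Theorem 2.5]{Trevisan}. Suppose that a Borel curve of probability measures on a Euclidean space solves a Fokker--Planck equation with bounded Borel coefficients in the weak sense. Then it has a weakly continuous version, and this version is the flow of marginals of a solution of the corresponding martingale problem on continuous paths. The cylindrical approximation below follows \cite{AT}.

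Put $\hat\mu=\Pi(dz)\,dt\,\mu_t^z(dx)$, and let a bar denote integration against $q(z,t,x;du)$. Let $\mathsf E_n$ be the conditional expectation under $\hat\mu$ given $(t,z,X_1,\dots,X_n)$. By \eqref{FP} and Fubini's theorem, the marginals of $(z,X_1,\dots,X_n)$ solve the Fokker--Planck equation with drift $\mathsf E_n\overline a_k-\lambda_kX_k$, covariance $\mathsf E_n\overline c_{jk}$, and no motion in $z$. The initial law is the image of $\Pi\otimes\delta_{\nu_0}$. In the variables $e^{\lambda_kt}X_k$ the coefficients are bounded.

Let $\mathbb P_n$ be a solution of the martingale problem with these marginals. Regard it as a law on $[0,1]\times C([0,T])^{\mathbb N}$ by setting the other coordinates equal to zero. The bounds on the coefficients of any fixed coordinate do not depend on $n$, so $\{\mathbb P_n\}$ is tight. Let $\mathbb P$ be a limit point. For a.e.\ $t$, its marginal at time $t$ is $\Pi(dz)\mu^z_t(dx)$, where $H$ is viewed as a Borel subset of $\R^{\mathbb N}$.

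Take $\varphi\in\cC_k$, $s<t$, and a continuous functional $\Xi$ of $z$ and of the path up to time $s$, with $|\Xi|\le1$. Put $F=\overline{\cA\varphi}$. For $n\ge k$,
$$
\E^{\mathbb P_n}\Big[\Xi\Big(\varphi(t,X(t))-\varphi(s,X(s))-\int_s^t\mathsf E_nF\,dr\Big)\Big]=0 .
$$
Given $\eta>0$, choose a bounded continuous function $F'$ of $(t,z)$ and finitely many coordinates which is within $\eta$ of $F$ in $L^1(\hat\mu)$. For large $n$, it is also within $\eta$ of $\mathsf E_nF$. Replace $\mathsf E_nF$ by $F'$, pass to the limit, and replace $F'$ by $F$. Since the marginals are prescribed, the total error is at most $2\eta$. Thus the identity holds under $\mathbb P$ with $F$ in place of $\mathsf E_nF$.

It follows that, in the augmented canonical filtration, the processes
$$
\mathsf M_k(t)=X_k(t)-X_k(0)-\int_0^t(\overline a_k-\lambda_kX_k)\,dr
$$
are continuous martingales with covariations $\int_0^t\overline c_{jk}\,dr$. Since $M^{-2}I\le\overline c\le M^2I$, L\'evy's theorem shows that $W=\int\overline c^{\,-1/2}d\mathsf M$ is a cylindrical Brownian motion. The mild formula for \eqref{ito}, with $\theta=\overline a$ and $\sigma=\overline c^{\,1/2}$, defines an $H$-valued process whose coordinates are the $X_k$. With $Z=z$, this is the required relaxed control.

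If every $m^z$ is pure, then $q(z,t,x;\cdot)=\delta_{\alpha(z,t,x)}$ holds $\hat\mu$-a.e.\ for some Borel map $\alpha$. Taking $W=\int b^{-1}d\mathsf M$ instead, we obtain a solution of \eqref{sys}.\qed

\section{Proof of Lemma \ref{lm-compact}}\label{app-compact}

Let $m_i\in\cM(\nu_i)$ with $\nu_i\in\cK_a$. By Lemmas \ref{lm-apriori} and \ref{lm-super}, we may pass to a subsequence along which $\nu_i\to\nu_0$ and $m_i\to m$ weakly. Fix $\varphi\in\cD$ and $\eta>0$. We claim that $\cA\varphi$ is continuous on a closed set whose complement has $m_i$-measure at most $\eta$ for every $i$.

In case (a), apply Lusin's theorem, for the measure $\Gamma$, to the Borel map $(t,x)\mapsto\cA\varphi(t,x,\cdot)\in C(U)$. Then use Lemma \ref{lm-ac}. In case (b), apply the Scorza-Dragoni theorem, and recall that all time marginals are Lebesgue measure.

The complement is open, so its $m$-measure is also at most $\eta$. Extend $\cA\varphi$ from the closed set to a continuous function with the same bound. Letting $i\to\infty$ and then $\eta\to0$, we get $\int\cA\varphi\,dm_i\to\int\cA\varphi\,dm$. Hence $m\in\cM(\nu_0)$.

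For a bounded Lipschitz function $\phi$ on $H$, the maps $t\mapsto\int\phi\,d\mu_{i,t}$ are equicontinuous by Lemma \ref{lm-apriori}. Therefore $\mu_{i,t}\to\mu_t$ weakly for every $t$. The lower semicontinuity now follows from {\bf(AS3)} and the uniform bound on fourth moments.\qed

\section{Proof of Lemma \ref{lm-stat}}\label{app-stat}

{\bf Step 1.} Given vectors $\xi_j\in H$, put
$$
\eta_j(r)=G^*S(r)^*\xi_j,\qquad Y_j(t,x)=\ip{x-S(t)\nu_0}{\xi_j}_H,\qquad D_j(t)=\int_0^t\ip{\eta_j(t-s)}{a(s)}\,ds,
$$
where the coefficients are evaluated along a control in $\cU_2$. Suppose that, for all finite real sequences $\{\alpha_j\}$ and all such controls,
\begin{equation}\label{bessel}
\int_0^T\Big|\sum_j\alpha_j\eta_j(r)\Big|_V^2dr\le C\sum_j\alpha_j^2,\qquad\int_0^T\sum_jD_j(t)^2\,dt\le C .
\end{equation}
Let $B$ be a symmetric matrix with finitely many nonzero entries. We show that
\begin{equation}\label{quad}
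\E\int_0^T\Big|\ip{BY}{Y}(t,x(t))-\int_0^t\sum_{j,k}B_{jk}\ip{c(s)\eta_j(t-s)}{\eta_k(t-s)}\,ds\Big|\,dt\le C\|B\|_\HS .
\end{equation}

Fix $t$, and let $\mathsf N_j(s)=\int_0^s\ip{\eta_j(t-r)}{b(r)\,dW(r)}$ for $s\le t$. Then $Y(t,x(t))=\mathsf N(t)+D(t)$. By \eqref{bessel}, the covariance matrix of $\mathsf N(s)$ is at most $CI$. Hence $\E|\sum_k\mathsf N_k(s)v_k|^2\le C\sum_k|v_k|^2$ for deterministic vectors $v_k$ in any Hilbert space.

By It\^o's formula, the difference between $\ip{B\mathsf N(t)}{\mathsf N(t)}$ and the inner integral in \eqref{quad} is
$$
2\int_0^t\Big\langle\sum_k\mathsf N_k(s)\sum_jB_{jk}\eta_j(t-s),\,b(s)\,dW(s)\Big\rangle .
$$
Its second moment is at most $C\sum_k\int_0^T|\sum_jB_{jk}\eta_j|_V^2\,dr\le C\|B\|_\HS^2$. The remaining terms are $2\ip{B\mathsf N(t)}{D(t)}+\ip{BD(t)}{D(t)}$. We bound them using $\E|B\mathsf N(t)|^2\le C\|B\|_\HS^2$ and the second part of \eqref{bessel}. This proves \eqref{quad}.

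Write $c(s)=\tilde c+\frac12\rho(s)K$, where $\tilde c=\frac12(b_+b_+^*+b_-b_-^*)$. Define
$$
\Psi(t,x)=2\ip{BY}{Y}(t,x)-2\int_0^t\sum_{j,k}B_{jk}\ip{\tilde c\,\eta_j(r)}{\eta_k(r)}\,dr,\qquad
\Theta(r)=\sum_{j,k}B_{jk}\ip{K\eta_j(r)}{\eta_k(r)} .
$$
Then $\Psi$ is uniformly continuous on bounded sets, and $\E\int_0^T|\Psi-\Theta*\rho|\,dt\le C\|B\|_\HS$. It remains to choose the $\xi_j$, and matrices $B^n$ with $\|B^n\|_\HS\to0$ whose kernels have the required form.

\smallskip
{\bf Step 2}: alternative (a). Take $\xi_j=(1+\lambda_j)^{1/2}e_j/g_j$. The functions $\eta_j(r)=(1+\lambda_j)^{1/2}e^{-\lambda_jr}e_j$ are orthogonal and bounded in $L^2(0,T;H)$. Young's inequality gives
$$
\int_0^TD_j^2\,dt\le\frac{C}{1+\lambda_j}\int_0^Ta_j^2\,dt .
$$
So \eqref{bessel} holds. Choose finite symmetric sets $I_n$ of pairs of indices with $s_n=\sum_{I_n}\omega_{jk}^2K_{jk}^2\to\infty$. Put $B^n_{jk}=\omega_{jk}K_{jk}/s_n$ on $I_n$, and $B^n_{jk}=0$ elsewhere. Then $\|B^n\|_\HS^2=1/s_n$, and
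$$
\Theta_n(r)=\sum_{(j,k)\in I_n}\frac{\omega_{jk}^2K_{jk}^2}{s_n}\,(1+\lambda_j+\lambda_k)\,e^{-(\lambda_j+\lambda_k)r}
$$
has the form in \eqref{stat}. If the series \eqref{weighted} diverges over $\{\lambda_j+\lambda_k\le L\}$ for some $L$, choose every $I_n$ in that set. This gives (I). Otherwise the series diverges over $\{\lambda_j+\lambda_k>n\}$ for each $n$. Choosing $I_n$ there gives (II).

\smallskip
{\bf Step 3}: alternative (b). Write $K=k_0I$. Let $A^*\phi_j=-l_j\phi_j$, with $|G^*\phi_j|=1$ and $|l_j|\to\infty$. The number $l_j'=2\,{\rm Re}\,l_j$ is nonnegative, because the semigroup is contractive. The functions
$$
r\mapsto(1+l_j')^{1/2}e^{-l_jr}G^*\phi_j
$$
are bounded in the complexification of $L^2(0,T;V)$. They tend weakly to zero, as one sees by integrating by parts against smooth functions with compact support.

Pass to a subsequence along which $l_j'$ converges in $[0,\infty]$. By the weak convergence, we may also arrange that for $i\ne j$ the real parts of the $i$th and $j$th functions have inner product at most $2^{-i-j}$ in absolute value, and that the same holds for the imaginary parts. As vectors $\xi$, take the real and imaginary parts of all the $(1+l_j')^{1/2}\phi_j$. The first bound in \eqref{bessel} then holds. The second follows from it by duality, since $a$ is bounded in $V$.

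Let $B^n$ be diagonal, with entries $1/(nk_0)$ at the $2n$ vectors coming from $n<j\le2n$, and zero elsewhere. Then
$$
\|B^n\|_\HS^2=\frac2{nk_0^2},\qquad\Theta_n(r)=\frac1n\sum_{j=n+1}^{2n}(1+l_j')e^{-l_j'r}.
$$
We get (I) or (II) according as $\lim_jl_j'$ is finite or infinite.\qed

\end{document}
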